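# Unconditional and Tight Round Lower Bounds for High-Dimensional Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many communication rounds distributed nonconvex optimization needs when messages and local computation are unlimited. Existing lower bounds restrict the algorithm, and their hard instances become easy once agents can forward their loss functions. We remove this restriction. Consider $L$-smooth losses with average local initial gap at most $\Delta$, on connected graphs with at most $n$ nodes whose nonzero Laplacian eigenvalues lie in $[1,\kappa]$. For $\kappa\ge240$, $n\ge\kappa^4$, small $\epsilon/(L\Delta)$ and unrestricted dimension, reaching expected squared KKT residual $\epsilon$ per agent takes
$$\Theta\big(\sqrt\kappa\,\min\{L\Delta/\epsilon,\ \log n\}\big)$$
rounds in the worst case. Thus the better of gradient tracking and flooding the network is optimal among all algorithms. The lower bound persists when the local gradients differ everywhere by an exponentially small amount. For $L\Delta/\epsilon\ge\sqrt\kappa\log\kappa$, the same complexity holds with private convex regularizers. The proof constructs smooth functions for which every selection of approximate stationary points is exponentially sensitive to the data. Their dimension is doubly exponential in $L\Delta/\epsilon$. The matching upper bounds use exact local evaluations.

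## I. Introduction

Distributed optimization lets a network of agents fit a common model by exchanging messages with their neighbors. On a large network, the useful guarantees are those that hold before any agent has heard from all the others.

We study the problem
$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n\big(f_i(x)+h_i(x)\big),\tag{1}$$
where agent $i$ holds a smooth, possibly nonconvex loss $f_i$ and a convex regularizer $h_i$. Zhang, Xiong, Xu, You and Shi [1] proposed HSM-ADMM for (1) and state a rate of $\tilde O(K^{-2/3})$ for its squared KKT residual after $K$ rounds. They emphasize three features. The step sizes use no global network parameter, each message is a single vector, and data heterogeneity need not be bounded. We ask what can be gained by giving up all three. The agents may know the graph, transmit their entire loss functions, and hold almost identical data.

Two lines of lower bounds are relevant. The first splits a chain function between distant groups of agents [2], [3]. Using the chain of Carmon et al. [4], Sun and Hong [5], Lu and De Sa [6], and Yuan et al. [7] show that $\Omega(\sqrt\kappa L\Delta/\epsilon)$ rounds are needed for nonconvex losses. These are the closest results to ours. They cover linear or zero-respecting methods, as does recent work on the convex case [8]. Random rotations extend such bounds to methods with limited oracle access [9]. However, their hard graphs have diameter $O(\sqrt\kappa)$, so agents that can forward their losses need only $O(\sqrt\kappa)$ rounds for any accuracy.

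The second line concerns the LOCAL model [10], in which only the number of rounds is limited. It has produced unconditional bounds for combinatorial problems and for covering and packing programs [11]. For smooth consensus optimization at fixed $\kappa$, we know of no earlier unconditional bound that is polynomial in $1/\epsilon$.

**Table I. Round lower bounds for smooth nonconvex losses**

| Work | Algorithms covered | Lower bound | Survives forwarding of losses |
|---|---|---|---|
| [5] | linear first-order | $\sqrt\kappa L\Delta/\epsilon$ | no |
| [6], [7] | zero-respecting | $\sqrt\kappa L\Delta/\epsilon$ | no |
| This work | all, including randomized | $\sqrt\kappa\min\{L\Delta/\epsilon,\log n\}$ | yes |

*In the first two rows, $\kappa$ is the inverse spectral gap used in the cited work. The last row holds under the conditions of Corollary 1.*

Our obstruction is instability. The agents see slightly different versions of one function and must choose nearly the same stationary point. Sensitivity to data has been studied for gradient methods [12], for convex optimization [13], and in replicable learning [14], [15]. Here we need exponential sensitivity for every rule that selects approximate stationary points, including rules that select saddle points.

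Our contributions are the following. All the lower bounds use very high dimension.

1. **A bound on every graph.** Suppose each agent has heard from at most $N\le n/2$ agents. Then every algorithm has worst-case stationarity-plus-consensus error $\Omega(L\Delta/\log(2N))$ (Theorem 1).

2. **Tight round complexity.** We prove the formula in the abstract (Corollary 1). On sufficiently large worst-case networks with smooth losses, one vector per round is as good as unlimited messages, up to a constant factor.

3. **Similar data help only logarithmically.** Let the local gradients and curvatures differ by a relative amount $\delta$. For $\kappa\ge240$ and $K\ge5\sqrt\kappa$, the best guarantee independent of $n$ and $p$ is
$$\Theta\Big(\frac{L\Delta}{K/\sqrt\kappa+\log(1/\delta)}\Big).$$
With a central server, by contrast, similarity reduces the number of rounds multiplicatively [16].

4. **The limit for the composite problem.** With private regularizers and $K\gtrsim\kappa\log\kappa$, the best such guarantee is $\Theta(\sqrt\kappa L\Delta/K)$. Unlimited messages and exact local computation can therefore raise the exponent $2/3$ of [1] to $1$, but no further, and the spectral factor cannot be removed.

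Section II describes the model, and Section III constructs the hard losses. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix and use no estimate from [1].

**Notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\log$ has base 2. For a stacked vector $\mathbf x=(x_1,\dots,x_n)$, we write $\bar x$ for the mean, $\mathbf x_\perp=(x_i-\bar x)_i$, and $\|\mathbf x\|_n=\|\mathbf x\|/\sqrt n$. Graph matrices act blockwise. We put $F(\mathbf x)=\sum_if_i(x_i)$, $H(\mathbf y)=\sum_ih_i(y_i)$ and $\bar f=\frac1n\sum_if_i$. The entrywise positive and negative parts of $z$ are $z^+,z^-\ge0$.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

The graph $\mathcal G$ is simple, undirected and connected, with $n\ge2$ nodes. Its incidence matrix is $M$, its Laplacian is $\mathbf L=M^{\mathrm T}M$, and $\lambda_2$ is the smallest nonzero eigenvalue of $\mathbf L$. The class $\mathfrak G_\kappa$ consists of the graphs whose nonzero Laplacian eigenvalues lie in $[1,\kappa]$.

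**Definition 1 (View size).** The pair $(\mathcal G,K)$ has *view size $N$* if the nodes can be partitioned into cells such that

- every ball of radius $K$ meets at most $N$ cells, and
- every cell is within distance $K$ of at most $n/2$ nodes.

If all balls of radius $K$ have at most $N\le n/2$ nodes, singleton cells satisfy the definition.

### B. Problem Formulation

As in [1], we write (1) as the minimization of $F(\mathbf x)+H(\mathbf y)$ subject to $M\mathbf x=0$ and $\mathbf x=\mathbf y$. The multipliers of these constraints are $\boldsymbol\alpha$ and $\boldsymbol\beta$. Agent $i$ outputs $x_i,y_i,\beta_i$, and each edge multiplier is output by one of its endpoints.

**Definition 2 ($K$-round algorithm).** In a $K$-round algorithm, the output of agent $i$ is an arbitrary measurable function of $i$, the graph, the problem parameters, a shared random seed, and the pairs $(f_j,h_j)$ held within distance $K$ of $i$.

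This includes every protocol with $K$ rounds of neighbor communication. In particular it includes HSM-ADMM with exact gradients, which satisfy the oracle assumptions of [1].

### C. Assumptions

The first two assumptions hold throughout.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz. Each $h_i$ is proper, closed and convex.

**Assumption 2 (Initial gap).** $\frac1n\sum_i\big[(f_i+h_i)(0)-\inf(f_i+h_i)\big]\le\Delta$.

Assumption 2 is stronger than the global lower boundedness assumed in [1]. This strengthens our lower bounds and restricts our upper bounds.

An instance is *smooth* if every $h_i$ is zero. For $\delta\in(0,1]$, a smooth instance is *$\delta$-similar* if every difference $\nabla f_i-\nabla f_j$ is $\delta L$-Lipschitz and has norm at most $\delta\sqrt{L\Delta}$ everywhere.

## III. Hard Instance Development

Fix an integer $T\ge1$ and put $m=18^T$. We construct a loss $\varphi_w$ for each parameter $w\in\mathbb R^m$.

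### A. Layers and Labels

The variable has layers $t=0,\dots,T$. The blocks of layer $t$ are indexed by $J_t$, and the entries of each block by $A_t$, where
$$J_0=\{1,\dots,m\},\quad J_{t+1}=J_t^3,\qquad A_0=\{-1,1\},\quad A_{t+1}=\{1,2,3\}\times A_t\times A_t .$$
The *children* of $j=(j_1,j_2,j_3)\in J_{t+1}$ are $j_1,j_2,j_3$. We set $j_4=j_1$.

Write $|\cdot|$ for the Euclidean norm of a block. A layer $z_t$ has squared norm $\|z_t\|^2=\operatorname{avg}_{j\in J_t}|z_t(j)|^2$, and $z=(z_0,\dots,z_T)$ has squared norm $\|z\|^2=\sum_t\|z_t\|^2$. Inner products and gradients refer to these norms. We identify the resulting Euclidean space isometrically with $\mathbb R^p$. Since $|J_t|=m^{3^t}$ and $3|A_t|=6^{2^t}$, we have $\log p\le CT3^T$.

Each entry has a *label* in $\mathbb R^m$. With $\mathbf e_j$ the standard basis vectors, define
$$\sigma_0(j,a)=a\,\mathbf e_j,\qquad \sigma_{t+1}\big(j,(r,a,a')\big)=\tfrac12\big[\sigma_t(j_r,a)+\sigma_t(j_{r+1},a')\big].$$
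Every label has $\ell_1$ norm at most 1.

### B. Gates

Let $\tau=1/200$ and $\tau_t=\tau\big(2-\frac t{T+1}\big)$. The *gate* $\omega_t(j,a)$ is the number
$$\frac{\langle\sigma_t(j,a),w\rangle-\tau_{t+1}}{\tau_t-\tau_{t+1}}$$
clipped to $[0,1]$. It is positive exactly when $\langle\sigma_t(j,a),w\rangle>\tau_{t+1}$, and it equals 1 when this inner product is at least $\tau_t$. Hence
$$\omega_t(j_r,a)>0\ \text{ and }\ \omega_t(j_{r+1},a')>0\quad\Longrightarrow\quad\omega_{t+1}\big(j,(r,a,a')\big)=1.\tag{2}$$

### C. The Loss Function

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,2]$ and 0 on $[3,\infty)$. For a block $\zeta$, let $\Pi(\zeta)=\chi(|\zeta|)\zeta$. Define
$$u_t(j)=\Pi(z_t(j)),\qquad v_t(j,a)=\omega_t(j,a)\,u_t(j,a).$$
The map $\Phi$ sends a layer to the next one by
$$\Phi(v)(j)=\big(v(j_r)\otimes v(j_{r+1})\big)_{r=1,2,3}.$$
The hard loss is
$$
\begin{aligned}
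\varphi_w(z)={}&-\langle\mathbf 1,v_0\rangle-\sum_{t=1}^T\langle u_t,\Phi(v_{t-1})\rangle\\
&+\frac\Lambda2\sum_{t=0}^T\Big(\|u_t-v_t\|^2+\|z_t^-\|^2+\Lambda\operatorname{avg}_j\big((|z_t(j)|-1)^+\big)^2\Big),
\end{aligned}\tag{3}
$$
where $\Lambda$ is an absolute constant fixed in Appendix A. Put $\theta=10^{-4}$ and
$$\mathcal S_w=\{z:\|\nabla\varphi_w(z)\|\le\theta\}.$$

Three features of (3) drive the analysis.

1. **Positivity.** The first line rewards mass in a block whose children carry gated mass. The penalties keep the entries almost nonnegative, so the next layer cannot cancel this reward, even at a saddle point.

2. **Error correction.** An approximate stationary point can leave some blocks empty. Any two of three children suffice to drive a block, so these defects do not spread. This is von Neumann's majority principle [17].

3. **Doubling.** A typical entry of layer $t$ with a positive gate specifies $2^t$ signs that correlate with $w$. No slowly varying rule can keep its mass on such entries.

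## IV. Complexity Analysis

### A. Optimality Measures

We use the squared KKT residual per agent,
$$\mathcal R=\frac1n\Big(\|\nabla F(\mathbf x)-M^{\mathrm T}\boldsymbol\alpha-\boldsymbol\beta\|^2+\operatorname{dist}^2(-\boldsymbol\beta,\partial H(\mathbf y))+L^2\|M\mathbf x\|^2+L^2\|\mathbf x-\mathbf y\|^2\Big).$$
For $L=1$, the quantity $n\mathcal R$ is the residual of [1, Definition 1]. For smooth instances we also use
$$\mathcal E=\|\nabla\bar f(\bar x)\|^2+L^2\|\mathbf x_\perp\|_n^2 .$$

The blocks of $M^{\mathrm T}\boldsymbol\alpha$ sum to zero, so smooth instances satisfy $\|\frac1n\sum_i\nabla f_i(x_i)\|^2\le2\mathcal R$. Also $L^2\|\mathbf x_\perp\|_n^2\le\mathcal R/\lambda_2$. Smoothness then gives
$$\mathcal E\le(4+3/\lambda_2)\,\mathcal R.\tag{4}$$

Rescaling the variable and the objective preserves $\delta$, $\mathcal R/(L\Delta)$, $\mathcal E/(L\Delta)$, and squared distances measured in units of $\Delta/L$. We may therefore choose $L$ and $\Delta$ freely in each proof.

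### B. Key Lemmas

We first check that the losses are admissible and depend mildly on $w$.

**Lemma 1.** There is an absolute constant $L_0\ge1$ such that, for all $w,w'\in\mathbb R^m$:

(a) $\nabla\varphi_w$ is $L_0$-Lipschitz, $\varphi_w(0)=0$, and $\varphi_w\ge-100T$.

(b) The supremum norm and the Lipschitz constant of $\nabla\varphi_w-\nabla\varphi_{w'}$ are at most $CT^{3/2}\|w-w'\|_\infty$.

(c) $\mathcal S_w$ is nonempty and lies in the ball $\|z\|\le3\sqrt T$.

*Proof:* See Appendix A.

Call $w$ *typical* if at most $0.09m$ of its coordinates satisfy $|w_j|<2\tau$.

**Lemma 2.** If $w$ is typical and $z\in\mathcal S_w$, then $\|v_t\|^2\ge1/5$ for every $t$.

*Proof:* See Appendix B.

The next lemma shows that a rule staying close to $\mathcal S_w$ must have an exponentially large derivative.

**Lemma 3 (Exponential sensitivity).** Let $w$ be a standard Gaussian vector. Let $\mu:\mathbb R^m\to\mathbb R^p$ be continuously differentiable with bounded derivative. For an absolute constant $c_1>0$,
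$$\mathbb E\operatorname{dist}^2(\mu(w),\mathcal S_w)+2^{-T/2}\Big(1+\mathbb E\sum_{l=1}^m\|\partial_l\mu(w)\|^2\Big)\ge c_1T.\tag{5}$$

*Proof:* See Appendix C.

### C. Unconditional Lower Bounds

**Theorem 1 (Every graph).** There are absolute constants $c,C>0$ with the following property. Suppose $(\mathcal G,K)$ has view size $N$. Let $\delta\in(0,1]$ and
$$\epsilon=\frac{cL\Delta}{\log(2N/\delta)}.$$
There is a dimension $p\le\exp((2N/\delta)^C)$ in which every $K$-round algorithm has a $\delta$-similar instance on which, with probability at least $c$,
$$\frac1n\sum_i\|x_i-s\|^2\ge\frac{c\Delta}L\qquad\text{for every }s\text{ with }\|\nabla\bar f(s)\|^2\le\epsilon.\tag{6}$$
In particular, $\mathbb E\,\mathcal E\ge c\epsilon$.

*Proof:* See Appendix D.

**Remark 1 (Size of the failure).** The distance in (6) does not shrink with $\epsilon$. Requiring stationarity at the mean together with consensus only at the coarse scale $\sqrt{c\Delta/L}$ does not avoid the lower bound.

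**Theorem 2 (Spectral lower bound).** Let $\kappa\ge240$, $K\ge0$ and $\delta\in(0,1]$. There are a graph in $\mathfrak G_\kappa$ with at most $\kappa^22^{31K/\sqrt\kappa}$ nodes and a dimension $p$ such that every $K$-round algorithm satisfies
$$7\,\mathbb E\,\mathcal R\ \ge\ \mathbb E\,\mathcal E\ \ge\ \frac{cL\Delta}{1+K/\sqrt\kappa+\log(1/\delta)}$$
on some $\delta$-similar instance. The bound on $\mathcal E$ also holds on a graph with maximum degree 3 and Laplacian condition number at most $\kappa$.

*Proof:* See Appendix E.

**Remark 2 (Topology dependence).** Taking $\kappa$ of order $K^2$ shows that no algorithm makes $\mathbb E\,\mathcal R/(L\Delta)$ tend to zero uniformly over graphs and dimensions. The graphs used for $\mathcal R$ have degrees of order $\kappa$, so this does not exclude guarantees that depend on the maximum degree.

### D. Optimal Round Complexity

**Theorem 3 (Upper bounds).** Let $\mathcal G\in\mathfrak G_\kappa$ and $K\ge5\sqrt\kappa$. Each of the following is achieved by a $K$-round algorithm with exact local evaluations.

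(a) On smooth instances, $\mathbb E[\mathcal R+\mathcal E]\le C\sqrt\kappa L\Delta/K$. Each agent broadcasts one vector per round.

(b) On $\delta$-similar instances, $\mathbb E[\mathcal R+\mathcal E]\le CL\Delta/(1+\log(1/\delta))$.

(c) If $K\ge C\kappa\log\kappa$, then $\mathbb E\,\mathcal R\le C\sqrt\kappa L\Delta/K$ with arbitrary private regularizers.

(d) If $K\ge C\sqrt\kappa\log n$, then $\mathbb E\,\mathcal R$ can be made arbitrarily small with arbitrary private regularizers.

(e) If $I\ge1$ is an integer and $K\ge C\sqrt\kappa\log(2pI)$, then $\mathbb E\,\mathcal E\le CL\Delta/I$ on smooth instances.

The algorithms in (c)–(e) transmit entire functions.

*Proof:* See Appendix F.

Part (a) is gradient tracking [18] with Chebyshev acceleration [3]. Its rate is essentially known [5], [6], and we prove it here in the form needed for $\mathcal R$.

**Corollary 1.** There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge240$, $n\ge\kappa^4$ and $0<\epsilon\le c_0L\Delta$. Consider smooth instances of all dimensions, on all graphs in $\mathfrak G_\kappa$ with at most $n$ nodes. The least number of rounds that guarantees $\mathbb E\,\mathcal R\le\epsilon$ is
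$$\Theta\big(\sqrt\kappa\,\min\{L\Delta/\epsilon,\log n\}\big).$$
The same formula holds in each of these cases:

- $\mathcal E$ replaces $\mathcal R$;
- the instances are restricted to be $\delta$-similar, where $2^{-c_0L\Delta/\epsilon}\le\delta\le1$;
- private regularizers are allowed and $L\Delta/\epsilon\ge\sqrt\kappa\log\kappa$.

*Proof:* The upper bounds follow from (4) and Theorem 3(a), (c) and (d). If $K\le\sqrt\kappa\log n/62$, the graph of Theorem 2 has at most $\kappa^2\sqrt n\le n$ nodes. Accuracy $\epsilon$ on that graph requires
$$K/\sqrt\kappa\ge cL\Delta/\epsilon-1-\log(1/\delta)\ge(c-2c_0)L\Delta/\epsilon .$$
Take $c_0=c/4$. ∎

**Remark 3 (Size of the hard instances).** Parts (d) and (e) of Theorem 3 show that an unconditional bound of order $\sqrt\kappa L\Delta/\epsilon$ for $\mathcal E$ requires both $n$ and $p$ to be at least exponential in $L\Delta/\epsilon$. Our dependence on $n$ is tight. Our dimension is doubly exponential, and we do not know whether that is necessary.

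## V. Examples

*Rings.* If $K\le(n-2)/4$, every ball has at most $n/2$ nodes. Theorem 1 gives $\mathbb E\,\mathcal E\ge cL\Delta/\log(n/\delta)$. In high dimension, even data that agree to relative precision $n^{-100}$ require $\Omega(n)$ rounds to reach error $o(L\Delta/\log n)$.

*Bounded-degree graphs.* If the maximum degree is $d\ge2$ and $d^{K+1}\le n/2$, Theorem 1 gives
$$\mathbb E\,\mathcal E\ge\frac{cL\Delta}{(K+1)\log d}.$$
By (4), the same order holds for $\mathcal R$ on any family of expanders.

## VI. Conclusions

On large worst-case networks and in high dimension, unlimited messages and local computation improve the round complexity of smooth nonconvex optimization by at most a constant factor. Similar data give only an additive logarithmic gain. The cause is that nearly identical functions need not admit a stable choice of approximate stationary points.

Two questions remain open. One is the smallest dimension in which this happens. The other is the optimal unconditional rate for $\mathcal R$ on bounded-degree graphs with no spectral assumption. Our results concern rounds and do not address sample complexity.

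## Appendix

### A. Proof of Lemma 1

The map $\Pi$ preserves signs and satisfies $|\Pi|\le3$. Its first and second derivatives are bounded independently of the block dimension.

Let $g=\nabla\varphi_w(z)$. For one block, abbreviate $\zeta=z_t(j)$ and regard its gates as a diagonal matrix $\omega$. Then
$$g_t(j)=-r_t(j)+\Lambda D\Pi(\zeta)^{\mathrm T}(1-\omega)^2\Pi(\zeta)-\Lambda\zeta^-+\Lambda^2(|\zeta|-1)^+\frac{\zeta}{|\zeta|},\tag{7}$$
where the last term is zero at $\zeta=0$.

The vector $r_t(j)$ comes from the first line of (3). It consists of the partial gradient of the block's own reward and, if $t<T$, three conditional averages of partial gradients from the next layer. There is one such average for each position in which $j$ can be a child. Hence an absolute constant $C_0$, independent of $\Lambda$, bounds both $|r_t(j)|$ and $|D\Pi(\zeta)^{\mathrm T}(1-\omega)^2\Pi(\zeta)|$. We fix
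$$\Lambda=(2C_0+2)/\theta^2,\qquad\text{so that}\qquad\Lambda^2-C_0\Lambda-C_0\ge1.\tag{8}$$

(a) Each summand of (3) is an average over $j\in J_t$ of a function of $z_t(j)$ and its children. Each such function has a $C$-Lipschitz gradient. Indeed, it is a multiple of a squared distance to a convex set, or a bounded multilinear form in images under $\Pi$.

Each child of a uniformly random block is uniformly distributed in its layer. Cauchy–Schwarz, first over blocks and then over layers, gives
$$|\langle\nabla\varphi_w(z)-\nabla\varphi_w(z'),e\rangle|\le L_0\|z-z'\|\|e\|.$$
Moreover, $\langle\mathbf 1,v_0\rangle\le3\sqrt2$ and $\langle u_t,\Phi(v_{t-1})\rangle\le27\sqrt3$. Thus $\varphi_w\ge-50(T+1)\ge-100T$. Clearly $\varphi_w(0)=0$.

(b) Labels have $\ell_1$ norm at most 1. Replacing $w$ by $w'$ therefore changes each gate by at most $\varepsilon=200(T+1)\|w-w'\|_\infty$. The gates enter the multilinear forms through the diagonal operators $\omega$, $\omega\otimes\omega$ and $(1-\omega)^2$. Each of these changes by at most $2\varepsilon$ in operator norm.

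The gradient and Hessian of each block function thus change by at most $C\varepsilon$. As in (a), $\nabla\varphi_w-\nabla\varphi_{w'}$ is $C\varepsilon$-Lipschitz. Its inner product with any $e$ is at most $C\varepsilon\sum_t\|e_t\|\le C\varepsilon\sqrt{T+1}\|e\|$.

(c) A smooth function bounded below has arbitrarily small gradients, so $\mathcal S_w$ is nonempty. By (7) and (8), $|g_t(j)-\Lambda^2\zeta+\Lambda\zeta^-|\le2\Lambda^2$. Since $\langle-\zeta^-,\zeta\rangle\ge0$,
$$\langle g,z\rangle\ge\Lambda^2\|z\|^2-2\Lambda^2\sqrt{T+1}\,\|z\| .$$
If $\|g\|\le\theta$, this gives $\|z\|\le2\sqrt{T+1}+\theta/\Lambda^2\le3\sqrt T$. ∎

### B. Proof of Lemma 2

Let $g=\nabla\varphi_w(z)$, so that $\|g\|\le\theta$.

**1. Regular blocks.** Call a block *regular* if $|g_t(j)|<1$. In each layer, the fraction of irregular blocks is at most $\theta^2$.

If $|\zeta|\ge2$, then (7) and (8) give $\langle g_t(j),\zeta/|\zeta|\rangle\ge1$. A regular block therefore has $|\zeta|<2$, so $u_t(j)=\zeta$ and $D\Pi(\zeta)$ is the identity. Taking the inner product of (7) with $\zeta$ yields
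$$|u_t(j)-v_t(j)|^2+|u_t(j)^-|^2\le(2C_0+2)/\Lambda=\theta^2.\tag{9}$$
Every block satisfies $|u_t(j)|\le3$. Hence
$$\|v_t^-\|\le\|u_t^-\|\le\sqrt{\theta^2+9\theta^2}\le4\theta.\tag{10}$$

Call a block *active* if $|v_t(j)^+|\ge1/2$. By (9), a regular block with $|z_t(j)|\ge1$ has $|v_t(j)^+|\ge1-2\theta$ and is active.

**2. Driven blocks.** A block $j$ of layer 0 is *driven* if $|w_j|\ge2\tau$. A block of a later layer is *driven* if at least two of its three children are active.

Fix $t$. Let $B$ be the set of driven blocks with $|z_t(j)|<1$, and let $\nu=|B|/|J_t|$. We bound $\nu$ by testing $g$ against a direction $e$ in layer $t$ that vanishes outside $B$.

For $t=0$ and $j\in B$, let $e(j)$ be the basis vector at the entry $\operatorname{sign}w_j$. For $t\ge1$ and $j\in B$, choose $r$ such that $j_r$ and $j_{r+1}$ are active. Let $e(j)$ equal
$$\frac{v_{t-1}(j_r)^+}{|v_{t-1}(j_r)^+|}\otimes\frac{v_{t-1}(j_{r+1})^+}{|v_{t-1}(j_{r+1})^+|}$$
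on the entries with first index $r$, and zero on the others.

Then $e\ge0$ and $\|e\|=\sqrt\nu$. The gates equal 1 on the support of $e$, by definition when $t=0$ and by (2) otherwise. A small move along $e$ therefore changes both $u_t$ and $v_t$ at rate $e$.

This move increases none of the penalties in (3). It increases the reward of layer $t$, namely $\langle\mathbf 1,v_0\rangle$ or $\langle u_t,\Phi(v_{t-1})\rangle$, at rate at least $\nu/4$.

If $t<T$, it also changes $\langle u_{t+1},\Phi(v_t)\rangle$. That derivative is a sum of six averages over $j\in J_{t+1}$. Up to transposition, each averaged term has the form $\langle U,e(j')\otimes v_t(j'')\rangle$. Here $U$ is one of the three parts of $u_{t+1}(j)$, and $j',j''$ are children of $j$. Since $e\ge0$ and all blocks of $u$ and $v$ have norm at most 3,
$$\langle U,e(j')\otimes v_t(j'')\rangle\ge-3|e(j')|\big(|U^-|+|v_t(j'')^-|\big).$$
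By Cauchy–Schwarz and (10), each average is at least $-24\theta\sqrt\nu$. Altogether,
$$-\theta\sqrt\nu\le\langle g,e\rangle\le-\nu/4+144\theta\sqrt\nu .$$
Thus $\nu\le(580\theta)^2<0.004$.

**3. Induction.** Let $\gamma_t$ be the fraction of inactive blocks in layer $t$. By Step 1, an inactive block is irregular, or undriven, or in $B$. Typicality gives $\gamma_0\le0.09+0.005$. The three children of a uniformly random block are independent, so
$$\gamma_t\le3\gamma_{t-1}^2+0.005 .$$
Hence $\gamma_t\le0.1$ for all $t$, and $\|v_t\|^2\ge0.9/4>1/5$. ∎

### C. Proof of Lemma 3

We use Gaussian integration by parts, in the spirit of fingerprinting arguments [19]. Let $\psi$ be a bounded, continuously differentiable scalar function with bounded gradient. Let $e\in\mathbb R^m$ be a unit vector and $\xi=\langle e,w\rangle$. Then
$$\mathbb E\,\xi^2\psi^2=\mathbb E\psi^2+2\,\mathbb E\,\xi\psi\,\partial_e\psi\le\mathbb E\psi^2+\tfrac12\mathbb E\,\xi^2\psi^2+2\,\mathbb E\|\nabla\psi\|^2 .$$
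Therefore
$$\mathbb E\langle e,w\rangle^2\psi^2\le2\,\mathbb E\psi^2+4\,\mathbb E\|\nabla\psi\|^2.\tag{11}$$

A block index $j\in J_t$ is a list of $3^t$ elements of $\{1,\dots,m\}$. The fraction of lists with a repetition is at most $9^t/m\le2^{-t}$. For any other list, each label is an average of $2^t$ distinct signed basis vectors and has squared norm $2^{-t}$. If $e$ is the direction of that label, its gate satisfies
$$\omega_t(j,a)^2\le\tau^{-2}2^{-t}\langle e,w\rangle^2 .$$

Evaluate the layers at $z=\mu(w)$, and let $S=\mathbb E\sum_l\|\partial_l\mu\|^2$. Apply (11) to $\psi=u_t(j,a)$, sum over $a$, and average over $j$. Since $|\Pi|\le3$ and $\Pi$ is $C$-Lipschitz,
$$\mathbb E\|v_t\|^2\le9\cdot2^{-t}+\tau^{-2}2^{-t}(18+CS)\le C2^{-t}(1+S).\tag{12}$$

For fixed $w$, the map $V_w:z\mapsto(v_t)_{T/2\le t\le T}$ is $C$-Lipschitz. If $w$ is typical, Lemma 2 gives $\|V_w\|^2\ge T/10$ on $\mathcal S_w$. For such $w$,
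$$T/10\le2\|V_w(\mu(w))\|^2+C\operatorname{dist}^2(\mu(w),\mathcal S_w).$$
Since $\Pr(|w_j|<0.01)\le0.008$, Markov's inequality shows that $w$ is typical with probability at least $0.9$. Taking expectations and summing (12) over $t\ge T/2$ proves (5). ∎

### D. Proof of Theorem 1

**1. A random instance.** Let $T=\lceil C_1\log(2N/\delta)\rceil$, where the absolute constant $C_1$ is chosen in Step 4. The dimension bound follows from $\log p\le CT3^T$. We work with $L=L_0$ and $\Delta=100T$.

Set $\eta=c_2\delta T^{-3/2}$. Choose the absolute constant $c_2$ so that the bound in Lemma 1(b) is at most $\delta\theta/2$ whenever $\|w-w'\|_\infty\le2\eta$.

Draw a standard Gaussian $w$. For each cell $\ell$ of Definition 1, let $b_\ell=w+\eta\xi_\ell$. All entries of the vectors $\xi_\ell$ are independent of each other and of $w$, with density $\phi(s)=\cos^2(\pi s/2)$ on $[-1,1]$. This density is continuously differentiable on $\mathbb R$ and has Fisher information $\pi^2$.

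Give every agent in cell $\ell$ the loss $\varphi_{b_\ell}$. By Lemma 1, every realization is a $\delta$-similar instance, and
$$\|\nabla\bar f(s)\|\le\theta/2\quad\Longrightarrow\quad s\in\mathcal S_w.\tag{13}$$

Fix the algorithm's seed. Let $X_i$ be the projection of its output $x_i$ onto the ball of radius $3\sqrt T$. By Lemma 1(c), this projection does not increase the distance to any point of $\mathcal S_w$. Define
$$\mu_i(w)=\mathbb E[X_i\mid w],\qquad\mu=\frac1n\sum_i\mu_i,\qquad\Gamma=\mathbb E\,\frac1n\sum_i\|X_i-\bar X\|^2 .$$

**2. The mean output varies slowly.** The vector $X_i$ is a bounded function of at most $N$ of the vectors $b_\ell$. Differentiating their joint density shows that $\mu_i$ is continuously differentiable, with
$$\partial_l\mu_i(w)=\mathbb E[X_iY_l\mid w],\qquad Y_l=-\frac1\eta\sum_{\ell\text{ seen by }i}\frac{\phi'}{\phi}(\xi_{\ell,l}).$$
The scores $Y_1,\dots,Y_m$ are independent and centered, with variance at most $\pi^2N/\eta^2$. Bessel's inequality and $\|X_i\|^2\le9T$ give
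$$\sum_l\|\partial_l\mu_i(w)\|^2\le9\pi^2NT/\eta^2\le CNT^4/\delta^2.\tag{14}$$
By convexity, $\mu$ satisfies the same bound.

**3. Consensus forces concentration.** This step is a variance-drop argument, as in [20]. Condition on $w$ and reveal the $b_\ell$ one at a time. This writes $X_i-\mu_i=\sum_\ell D_{i\ell}$ as a sum of martingale differences.

By independence, $D_{i\ell}=0$ unless agent $i$ sees cell $\ell$. At most $n/2$ agents see each cell. Orthogonality and Cauchy–Schwarz give
$$
\begin{aligned}
\mathbb E\|\bar X-\mu\|^2&=\frac1{n^2}\sum_\ell\mathbb E\Big\|\sum_iD_{i\ell}\Big\|^2\le\frac1{2n}\sum_i\mathbb E\|X_i-\mu_i\|^2\\
&\le\frac1{2n}\sum_i\mathbb E\|X_i-\mu\|^2=\tfrac12\big(\Gamma+\mathbb E\|\bar X-\mu\|^2\big).
\end{aligned}
$$
Thus $\mathbb E\|\bar X-\mu\|^2\le\Gamma$.

**4. Conclusion.** Let
$$Z=\min_{s\in\mathcal S_w}\frac1n\sum_i\|X_i-s\|^2=\frac1n\sum_i\|X_i-\bar X\|^2+\operatorname{dist}^2(\bar X,\mathcal S_w).$$
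Step 3 gives $\mathbb E\operatorname{dist}^2(\mu(w),\mathcal S_w)\le2\,\mathbb EZ$. By Lemma 3 and (14),
$$2\,\mathbb EZ+2^{-T/2}\big(1+CNT^4/\delta^2\big)\ge c_1T .$$
If $C_1\ge8$, then $N/\delta^2\le2^{T/4}$. Since $T\ge C_1$, a large enough $C_1$ makes the second term at most $c_1T/2$. Hence $\mathbb EZ\ge c_1T/4$. Because $Z\le36T$,
$$\Pr(Z\ge c_1T/8)\ge c_1/288 .$$

This holds for every seed. By Fubini's theorem, some fixed realization of $w$ and the $b_\ell$ satisfies the same bound, with the probability taken over the seed. Together with (13), this proves (6) for a sufficiently small $c$.

On the event (6), either $\|\nabla\bar f(\bar x)\|^2>\epsilon$, or the choice $s=\bar x$ gives $L^2\|\mathbf x_\perp\|_n^2\ge cL\Delta\ge\epsilon$. In both cases $\mathcal E\ge\epsilon$. ∎

### E. Proof of Theorem 2

Marcus, Spielman and Srivastava [21] prove that every regular bipartite Ramanujan graph has a 2-lift that is also Ramanujan. Starting from $K_{3,3}$, this gives, for each $k\ge0$, a simple cubic graph on $6\cdot2^k$ nodes with $\lambda_2\ge3-2\sqrt2>1/6$.

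Put $D=\lfloor\sqrt{\kappa/240}\rfloor\ge\sqrt\kappa/31$. Let $\mathcal G_0$ be such a graph with $k=\lceil K/D\rceil+3$. Its size satisfies $48\cdot2^{K/D}\le n_0\le96\cdot2^{K/D}$.

**1. Subdivision.** Form $\mathcal G_1$ by replacing every edge with a path of $D$ edges. It has between $Dn_0$ and $\frac32Dn_0$ nodes. Assign each node to the cell of a nearest original node, called its center. Each cell has at most $3D$ nodes, all within distance $D/2$ of the center.

Let $x$ be a real function on $\mathcal G_1$. Let $Q_e$ be the sum of its squared differences along path $e$, and let $Q=\sum_eQ_e$. Let $x_0$ be its mean over the centers. The spectral gap of $\mathcal G_0$ gives
$$\sum_{v\in\mathcal G_0}(x_v-x_0)^2\le6DQ .$$
A node $i$ on path $e$ with center $v$ satisfies $(x_i-x_0)^2\le2(x_v-x_0)^2+2DQ_e$. Each path has at most $2D$ nodes, so
$$\sum_i(x_i-x_0)^2\le36D^2Q+4D^2Q .$$
Thus the nonzero Laplacian eigenvalues of $\mathcal G_1$ lie in $[1/(40D^2),6]$.

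**2. Replication.** Let $q=40D^2$. Form $\mathcal G$ by replacing each node of $\mathcal G_1$ with $q$ copies and each edge with a complete bipartite graph. Copies inherit their cell.

Functions constant on each set of copies give $q$ times the eigenvalues of $\mathcal G_1$. Functions summing to zero on each set give the eigenvalues $2q$ and $3q$. All nonzero eigenvalues therefore lie in $[1,240D^2]$, so $\mathcal G\in\mathfrak G_\kappa$. Its size satisfies
$$48Dq\,2^{K/D}\le n\le5760D^32^{K/D}\le\kappa^22^{31K/\sqrt\kappa}.$$

**3. View size.** If two cells contain nodes within distance $K$, their centers are within distance $K/D+1$ in $\mathcal G_0$. Each cell has at most $N=6\cdot2^{K/D}$ such cells, including itself. Hence every ball meets at most $N$ cells. Every cell is within distance $K$ of at most $3DqN\le n/2$ nodes.

Theorem 1 and (4) now give the claim. The same count with $q=1$ applies to $\mathcal G_1$, which has maximum degree 3 and condition number at most $\kappa$. ∎

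### F. Proof of Theorem 3

Take $L=\Delta=1$ and $s=\lceil4\sqrt\kappa\rceil\le5\sqrt\kappa$. Define a polynomial $q$ of degree $s$ by
$$q(\kappa\sin^2\vartheta)=\frac{\sin((2s+1)\vartheta)}{(2s+1)\sin\vartheta}.$$
Then $q(0)=1$, and $\lambda q(\lambda)^2\le1/64$ on $[0,\kappa]$. The matrix $W=q(\mathbf L)$ preserves means and can be applied in $s$ rounds with one vector per round. It satisfies
$$\|(W\mathbf u)_\perp\|\le\|MW\mathbf u\|\le\tfrac18\|\mathbf u_\perp\|.\tag{15}$$
We also use the descent inequality
$$\bar f(x-d)\le\bar f(x)-\tfrac12\|\nabla\bar f(x)\|^2+\tfrac12\|d-\nabla\bar f(x)\|^2.\tag{16}$$
In each method below, the output index $k$ is shared and uniform on $\{0,\dots,I-1\}$.

**(a)** Start from $\mathbf x^0=0$ and $\mathbf d^0=\nabla F(0)$, and iterate
$$\mathbf x^{k+1}=W(\mathbf x^k-\mathbf d^k),\qquad\mathbf d^{k+1}=W\big(\mathbf d^k+\nabla F(\mathbf x^{k+1})-\nabla F(\mathbf x^k)\big).$$
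Since $1-q(\lambda)$ is divisible by $\lambda$, we have $\mathbf d^k=\nabla F(\mathbf x^k)-\mathbf L\boldsymbol\nu^k$. The vector $\boldsymbol\nu^k$ is accumulated from the powers of $\mathbf L$ already computed. Output $\mathbf x=\mathbf y=\mathbf x^k$, $\boldsymbol\beta=0$ and $\boldsymbol\alpha=M\boldsymbol\nu^k$. This takes at most $2s(I-1)+1$ rounds, so we may take $I=\lceil K/(2s)\rceil$.

Let $a_k=\|\mathbf x^k_\perp\|_n$, $b_k=\|\mathbf d^k_\perp\|_n$, $e_k=a_k+b_k$ and $g_k=\|\nabla\bar f(\bar x^k)\|$. Then $\|\bar d^k-\nabla\bar f(\bar x^k)\|\le a_k$, and (15) gives
$$a_{k+1}\le e_k/8,\qquad b_{k+1}\le(b_k+a_{k+1}+2a_k+g_k)/8 .$$
Hence $e_{k+1}\le e_k/2+g_k/8$. Assumption 2 gives $e_0^2\le2$. Squaring and summing over $k<I$, and using (16), we obtain
$$\sum e_k^2\le4+\tfrac1{16}\sum g_k^2,\qquad\sum g_k^2\le2+\sum e_k^2 .$$
Both sums are therefore at most 7. With $e_{-1}=0$, the output satisfies $\mathcal R\le(g_k+e_k)^2+e_{k-1}^2$ and $\mathcal E\le g_k^2+e_k^2$. Thus $\mathbb E[\mathcal R+\mathcal E]\le C/I$.

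**(b)** Let $I=1+\lfloor\frac12\log(1/\delta)\rfloor$. Each agent runs unit-step gradient descent on its own loss from 0, producing $u_i^k$. Let $\hat u^k$ be the corresponding iterates for $\bar f$. Then
$$\|u_i^{k+1}-\hat u^{k+1}\|\le2\|u_i^k-\hat u^k\|+\delta,$$
so $\|u_i^k-\hat u^k\|\le2^k\delta\le\sqrt\delta$ for $k<I$. By (16), $\sum_{k<I}\|\nabla\bar f(\hat u^k)\|^2\le2$.

Output $\mathbf x=\mathbf y=W\mathbf u^k$ with zero multipliers. By (15), both $\|\mathbf x-\mathbf 1\otimes\hat u^k\|_n$ and $\|M\mathbf x\|_n$ are at most $\sqrt\delta$. Hence $\mathbb E[\mathcal R+\mathcal E]\le C(1/I+\delta)\le C/(1+\log(1/\delta))$.

**(c)** We combine a quadratic penalty with proximal point steps, as in [22]. Normalize $\inf(f_i+h_i)=0$. Let $I=\lfloor K/(2s)\rfloor\ge2$ and $\rho=\kappa I$. Define
$$\psi_i(u)=\min_x\Big\{f_i(x)+h_i(x)+\frac\rho2\|x-u\|^2\Big\},$$
with minimizer $P_i(u)$, and let $\bar\psi$ be the mean of the $\psi_i$.

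Since $\rho\ge2$, the map $P_i$ is 2-Lipschitz. The function $\psi_i+\|\cdot\|^2$ is convex, because it is a partial minimum of a jointly convex function. Moreover,
$$\nabla\psi_i(u)=\rho(u-P_i(u))\in(\nabla f_i+\partial h_i)(P_i(u)),\qquad\|\nabla\psi_i(u)\|^2\le2\rho\,\psi_i(u).\tag{17}$$
In particular, $\nabla\psi_i$ is $3\rho$-Lipschitz. Also $\bar\psi\ge0$ and $\bar\psi(0)\le1$.

Let $r=\lceil2\kappa\ln\rho\rceil$ and $\widetilde W=(\mathbf I-\mathbf L/\kappa)^r$. Degrees are at most $\kappa$, so $\widetilde W$ is nonnegative and doubly stochastic. It contracts mean-zero vectors by a factor of at most $\rho^{-2}$. After $r$ rounds, agent $i$ knows $\tilde\psi_i=\sum_j\widetilde W_{ij}\psi_j$.

Let $Q_i(z)$ minimize $\tilde\psi_i+2\|\cdot-z\|^2$, and define $Q(z)$ in the same way from $\bar\psi$. These objectives are 2-strongly convex. Hence $Q_i$ is 2-Lipschitz and
$$\|Q_i(z)-Q(z)\|\le\tfrac12\|(\nabla\tilde\psi_i-\nabla\bar\psi)(Q(z))\|.\tag{18}$$

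Starting from $\mathbf z^0=0$, iterate $u_i^k=Q_i(z_i^k)$ and $\mathbf z^{k+1}=W\mathbf u^k$. Put
$$\hat u^k=Q(\bar z^k),\qquad e_k=\|\mathbf u^k-\mathbf 1\otimes\hat u^k\|_n,\qquad V_k=\bar\psi(\hat u^k)+2\|\hat u^k-\bar z^k\|^2,$$
and $e_{-1}=0$. By (15), (17) and (18),
$$e_k\le\tfrac14e_{k-1}+\tfrac12\rho^{-2}\sqrt{2\rho V_k}.$$
We have $\nabla\bar\psi(\hat u^k)=4(\bar z^k-\hat u^k)$. Using $\hat u^k$ as a competitor in the minimization that defines $V_{k+1}$ gives
$$V_{k+1}\le V_k-\tfrac18\|\nabla\bar\psi(\hat u^k)\|^2+2e_k^2 .$$
Now $V_0\le1$ and $2I(\frac43\rho^{-3/2})^2\le1$. Induction gives $V_k\le2$ and $e_k\le\frac43\rho^{-3/2}$ for $k<I$. Summing gives $\sum_{k<I}\|\nabla\bar\psi(\hat u^k)\|^2\le16$.

Let $d_i=\nabla\psi_i(u_i^k)$. Output $x_i=y_i=P_i(u_i^k)$ and $\beta_i=\nabla f_i(x_i)-d_i$. As in (a), another $r+1$ rounds produce $\boldsymbol\alpha$ with $M^{\mathrm T}\boldsymbol\alpha=(\mathbf I-\widetilde W)\mathbf d$. By (17), $\mathcal R=\|\widetilde W\mathbf d\|_n^2+\|M\mathbf x\|_n^2$, where
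$$\|\widetilde W\mathbf d\|_n\le\|\nabla\bar\psi(\hat u^k)\|+2\rho^{-3/2}+3\rho e_k,\qquad\|M\mathbf x\|_n\le\sqrt\kappa\,(2e_k+2\rho^{-1/2}).$$
Hence $\mathbb E\,\mathcal R\le C/I$. The method uses at most $sI+2r+1$ rounds, which is at most $K$ when $K\ge C\kappa\log\kappa$.

**(d)** By (15), every entry of $W^k$ is within $8^{-k}$ of $1/n$. All entries are positive once $8^k>n$, so the diameter is at most $C\sqrt\kappa\log n$. After that many rounds, every agent knows the whole instance. It can then simulate (c), with the shared seed, for any number of rounds.

**(e)** We use shared random rounding, as in [14]. At each step $k$, let $\operatorname{rd}_k$ round to the nearest point of an independently and uniformly shifted grid of mesh $\gamma=(pI)^{-1/2}$. The rounding error is at most $1/(2\sqrt I)$.

Consider the reference sequence $\hat u^0=0$, $\hat u^{k+1}=\operatorname{rd}_k(\hat u^k-\nabla\bar f(\hat u^k))$. By (16) and Assumption 2,
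$$\sum_{k<I}\|\nabla\bar f(\hat u^k)\|^2\le\tfrac94,$$
and for each $k<I$,
$$\frac1n\sum_i\|\nabla f_i(\hat u^k)\|^2\le\tfrac94,\qquad\|\hat u^k\|\le2\sqrt I .$$

Let $r=\lceil\log_8(pI^{7/2})\rceil$. In $sr$ rounds, agent $i$ learns $\sum_j(W^r)_{ij}f_j$. It runs the same recursion on this function, with the same grids.

Two points at distance $a$ are rounded differently with probability at most $\sqrt p\,a/\gamma$. The point $\hat u^k$ is independent of the $k$th grid. By (15) and a union bound over the first differing step, the expected fraction of agents that ever leave the reference sequence is at most
$$I\cdot\tfrac32\,8^{-r}\sqrt p/\gamma\le\tfrac32I^{-2}.$$
Each agent outputs its $k$th iterate projected onto the ball of radius $2\sqrt I$. Then $\mathbb E\|\mathbf x-\mathbf 1\otimes\hat u^k\|_n^2\le24/I$, and so $\mathbb E\,\mathcal E\le C/I$. ∎
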